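# Chain Graph Equivalence Classes and Their Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov equivalent chain graphs can be transformed into each other by feasible splits, which divide a component into two connected parts, and feasible mergings, which undo such splits. We determine how many operations are needed in the worst case on $n$ nodes. The number is exactly $2n-2$ for the Lauritzen-Wermuth-Frydenberg and Andersson-Madigan-Perlman interpretations, but $4n-\Theta(\log n)$ for the multivariate regression interpretation.

The same gap limits what a representative of a class can achieve. In the first two interpretations every class has a member within $n-1$ operations of all the others. In the third, $2n-O(\log n)$ operations can be necessary whichever member is chosen, and $2n-2$ suffice for a suitable one. We also show that, contrary to a published claim, every class of multivariate regression chain graphs has a distinguished member that is defined without ordering the nodes.

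*Keywords:* Chain graphs, Markov equivalence, feasible splits and mergings, unique representations, lower bounds.

## 1. Introduction

Chain graphs (CGs) describe independence models by means of directed and non-directed edges. They are usually read under the Lauritzen-Wermuth-Frydenberg (LWF) [6], the Andersson-Madigan-Perlman (AMP) [2] or the multivariate regression (MVR) [4] interpretation. In each case several CGs may describe one model. It is therefore useful both to single out one member of a Markov equivalence class and to move between its members.

The standard moves are the feasible split and the feasible merging. They were developed for LWF CGs in [14] and for MVR CGs in [11]. Sonntag and Peña [12] defined them for AMP CGs and proved that they connect every AMP class, and they have since been used to study strong edges [9]. No bound on the number of operations is stated in [12], but counting the steps of its proof gives $4n-4$ for AMP CGs on $n$ nodes. For LWF CGs the bound $2n-2$ is immediate from [14]. We know of no earlier tight bound for AMP or MVR CGs. For comparison, equivalent directed acyclic graphs (DAGs) can be $n(n-1)/2$ covered edge reversals apart [3].

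Distinguished members are known for LWF classes, namely the largest CG [6], and for AMP classes, for instance the largest deflagged graph [10]. For MVR classes one uses the essential MVR CG [13], which may lie outside the class. Learning algorithms turn it into a member by ordering the nodes [7, 11]. It is claimed in [12, Section 3] that no unique representation by MVR CGs exists without such an ordering.

We determine how far these results can be improved:

- Every AMP CG is within $n-1$ operations of its largest deflagged graph. This halves the bound $4n-4$, and the resulting bound $2n-2$ is attained.
- No such improvement is possible for MVR CGs. We construct equivalent MVR CGs that are $4n-O(\log n)$ operations apart, and we prove that $4n-\Omega(\log n)$ operations always suffice.
- Every MVR class has a member within $2n-2$ operations of all the others. This is optimal up to an additive $O(\log n)$.
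- Every MVR class has a unique member in which all nodes have minimal height. It needs no node ordering and is computable in polynomial time, which refutes the claim above.

Section 2 fixes the notation and Section 3 treats unique representations. Section 4 states the bounds, Section 5 gives the example behind the MVR lower bound, and Section 6 concludes. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

## 2. Notation

All graphs are simple and have a node set $V$ of size $n\ge1$. A CG has directed edges and *non-directed* edges, and no semi-directed cycle. The non-directed edges are undirected ($X-Y$) in LWF and AMP CGs, and bidirected ($X\leftrightarrow Y$) in MVR CGs. The *components* of $G$ are the maximal sets joined by non-directed paths, and $c(G)$ is their number. A route is *descending* if it follows every directed edge on it forwards.

For a node or a set $X$, the sets $pa_G(X)$, $sp_G(X)$ and $ad(X)$ consist of the nodes outside $X$ that have, respectively, a directed edge into $X$, a bidirected edge to $X$, and any edge to $X$. The *boundary* $bd_G(X)$ consists of $pa_G(X)$ and the outside nodes with a non-directed edge to $X$. The *closure* of a node is $cl_G(X)=\{X\}\cup bd_G(X)$. The subgraph induced by $K$ is $G[K]$. The words *connected*, *complete* and *chordless* refer to the skeleton.

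A *triple* $(A,B,C)$ consists of two distinct non-adjacent nodes $A,C$ and a node $B$ adjacent to both. In an MVR CG it is a *collider* if $A,C\in bd_G(B)$, so all colliders in this article are unshielded. In an AMP CG it is a *triplex* if $A,C\in bd_G(B)$ and at least one of them is a parent of $B$. A *flag* is an induced subgraph $A\to B-C$. Two AMP CGs are Markov equivalent iff they have the same skeleton and triplexes [2, Theorem 5]. Two MVR CGs are Markov equivalent iff they have the same skeleton and colliders [15, Theorem 1].

Given a skeleton, every function $\ell:V\to\mathbb R$ defines a CG. An edge is directed as $X\to Y$ if $\ell(X)>\ell(Y)$, and it is non-directed if $\ell(X)=\ell(Y)$. We call $\ell$ a *level function* of this CG and speak of higher and lower nodes. In an MVR CG,

$$\text{a triple }(A,B,C)\text{ is a collider iff }\ \ell(B)\le\min\{\ell(A),\ell(C)\}.\tag{1}$$

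The *height* $ht_G(X)$ is the largest number of directed edges on a descending route from $X$. It is a level function of $G$, and it is the pointwise least one with non-negative integer values. It takes at most $c(G)$ values, all smaller than $n$. For example, the heights in $A\to B\leftrightarrow C\to D$ are $2,1,1,0$.

## 3. Unique representations

A rule that selects one member of each class needs no node ordering if it commutes with every renaming of the nodes. Heights provide such a rule.

**Definition 1. Shallowest MVR CG**
An MVR CG $G^*$ is *shallowest* if $ht_{G^*}(X)\le ht_G(X)$ for every node $X$ and every MVR CG $G$ that is Markov equivalent to $G^*$.

**Theorem 1.** *Every Markov equivalence class of MVR CGs contains exactly one shallowest MVR CG. Selecting it commutes with renaming the nodes, and Algorithm 1 computes it from any member in polynomial time.*

> **Input:** An MVR CG $G$.
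> **Output:** The shallowest MVR CG equivalent to $G$.
>
> 1. Set $\ell(X)=0$ for every node $X$.
> 2. Apply the following rules to triples $(A,B,C)$, in any order, until neither applies.
>    - If the triple is a collider of $G$ and $\ell(A)<\ell(B)$, add one to $\ell(A)$.
>    - If it is not a collider of $G$ and $\ell(B)\le\min\{\ell(A),\ell(C)\}$, add one to $\ell(B)$.
> 3. Return the MVR CG that $\ell$ defines on the skeleton of $G$.
>
> *Algorithm 1: Construction of the shallowest MVR CG.*

The impossibility argument in [12] considers the model whose only independence is $X\perp Z\mid Y$. It rejects a definition by short descending paths because of the model with two dependent nodes. That difficulty disappears when only directed edges are counted. The shallowest members of the two classes are $X\leftarrow Y\to Z$ and $X\leftrightarrow Y$.

The two examples do support a weaker statement. Each of these graphs is the only member of its class that is invariant under the symmetry of the model. The first admits a feasible merging and the second a feasible split. Hence a rule without node ordering can neither always maximize nor always minimize the set of bidirected edges.

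## 4. Feasible splits and mergings

We use the operators of [12, Section 4]. As described there, the two parts of a split are connected, so every operation changes $c(G)$ by one.

**Definition 2. Feasible split and feasible merging [11, 12, 14]**
Partition a component of $G$ into non-empty connected sets $U$ and $L$, and let $N=U\cap ad(L)$. The *split* directs all edges between the two sets towards $L$. It is *feasible* under the following conditions.

- LWF: $N$ is complete, and $pa_G(L)\subseteq pa_G(A)$ for all $A\in N$.
- AMP: $N$ is complete, every node of $N$ is adjacent to all of $L$, and $pa_G(N)\subseteq pa_G(B)$ for all $B\in L$.
- MVR: $U\subseteq sp_G(A)$ and $pa_G(U)\subseteq pa_G(A)$ for all $A\in L\cap ad(U)$, and $sp_G(B)\cap L$ is complete for all $B\in N$.

A *feasible merging* is the inverse of a feasible split.

Both operators preserve the Markov equivalence class [11, 12, 14].

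**Definition 3. Distance, diameter and radius**
For equivalent CGs, $d(G,H)$ is the least number of feasible splits and mergings that transform $G$ into $H$. The *diameter* of a class is $\max_{G,H}d(G,H)$ and its *radius* is $\min_J\max_G d(G,J)$, where $G,H,J$ range over the class.

**Theorem 2.** *Every LWF CG on $n$ nodes is within distance $n-1$ of its largest CG, and every AMP CG on $n$ nodes is within distance $n-1$ of its largest deflagged graph. In both interpretations the greatest diameter of a class is $2n-2$ and the greatest radius is $n-1$.*

The LWF upper bound is due to [14] and is included for comparison. The MVR interpretation behaves differently.

**Theorem 3.** *Every class of MVR CGs on $n$ nodes has diameter at most $4n-\frac12\log_2n-4$ and radius at most $2n-2$.*

**Theorem 4.** *For every $n$, some class of MVR CGs on $n$ nodes has diameter at least $4n-16\log_2n-20$, and hence radius at least $2n-8\log_2n-10$.*

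| | LWF | AMP | MVR |
|---|---|---|---|
| Greatest diameter | $2n-2$ | $2n-2$ | $4n-\Theta(\log n)$ |
| Greatest radius | $n-1$ | $n-1$ | between $2n-O(\log n)$ and $2n-2$ |

*Table 1: Worst cases over the Markov equivalence classes on $n$ nodes.*

The logarithmic term has the following origin. We can go from $G$ to $H$ by splitting, then reversing directed edges, and finally merging. The three stages cost at most about $n$, $2n$ and $n$ operations. The first and last are close to their maximum only if $G$ and $H$ have few components. The second is close to its maximum only if the reversed edges tie most nodes together into a few large groups. We show that the number of components in such a group, after the first stage, is at most exponential in $c(G)+c(H)$. The next section shows that exponential size can occur.

## 5. Two distant MVR CGs

Let $k\ge2$ and $\delta\ge\log_2k$ be integers. Choose a binary tree with $k$ leaves and depth at most $\delta$ in which every inner node has two successors. We identify it with a prefix-closed set $T$ of $2k-1$ binary strings. Make two strings adjacent iff one is a proper prefix of the other.

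For a leaf $\lambda$, let $|\lambda|_0$ be its length after the trailing zeros are deleted, and let $|\lambda|_1$ be its length after the trailing ones are deleted. For inner strings $s$ and leaves $\lambda$, put

$$g(s)=h(s)=-2|s|-1,\qquad g(\lambda)=-2|\lambda|_0,\qquad h(\lambda)=-2|\lambda|_1 .$$

Adjacent strings receive different values, so $g$ and $h$ define two DAGs on $T$. For $k=2$ they are $0\to\varepsilon\to1$ and $0\leftarrow\varepsilon\leftarrow1$, where $\varepsilon$ is the empty string.

For each $i\in\{-2\delta,\dots,0\}$ we now add two *hubs* $x_i$ and $y_i$. The hub $x_i$ is adjacent to the strings $X$ with $g(X)\ge i$, and $y_i$ is adjacent to those with $h(X)\ge i$. A last node $z$ is adjacent to all hubs. There are no other edges. Extend the two functions by

$$g(x_i)=h(y_i)=i,\qquad g(y_i)=h(x_i)=-2\delta-1,\qquad g(z)=h(z)=1 .$$

Let $G$ and $H$ be the MVR CGs defined by $g$ and $h$. They have $2k+4\delta+2$ nodes. In $G$ every string has a bidirected edge to one $x$-hub, and in $H$ to one $y$-hub.

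**Theorem 5.** *The MVR CGs $G$ and $H$ are Markov equivalent, and $d(G,H)\ge8k-6$.*

The proof assigns a state to each of $4k-3$ complete sets of strings. Every one of these states must change twice, and no operation changes more than one of them.

## 6. Summary and conclusion

We have determined the worst-case number of feasible splits and mergings exactly for LWF and AMP CGs, and up to the constant of a logarithmic term for MVR CGs. All three interpretations have unique representatives inside their classes. What separates MVR CGs from the other two is that, in the worst case, every representative is about twice as far from some member. We do not claim that the shallowest MVR CG attains the radius. We leave open whether the bound $2n-2$ can be met by a rule that needs no node ordering.

## Appendix A: Proof for Section 3

The proof uses that the constraints (1) are preserved by pointwise minima. Closure of this kind is a standard tool in constraint satisfaction [8].

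*Proof of Theorem 1.* Let $\mu(X)$ be the minimum of $ht_G(X)$ over the class, and consider a triple $(A,B,C)$. If it is a collider, then $ht_G(B)\le ht_G(A)$ for every member $G$. So $\mu(B)\le\mu(A)$, and likewise $\mu(B)\le\mu(C)$. If it is not a collider, choose $G$ with $ht_G(B)=\mu(B)$. Then

$$\mu(B)>\min\{ht_G(A),ht_G(C)\}\ge\min\{\mu(A),\mu(C)\}.$$

By (1), the MVR CG $G^*$ defined by $\mu$ belongs to the class. Its height is its least non-negative integer level function, so $ht_{G^*}=\mu$ and $G^*$ is shallowest. It is unique because the skeleton and the heights determine a CG. Definition 1 is invariant under renaming, and by uniqueness so is the selection.

Algorithm 1 maintains $\ell\le\mu$. Indeed, when the first rule applies we have $\ell(A)<\ell(B)\le\mu(B)\le\mu(A)$. When the second applies we have $\ell(B)\le\min\{\mu(A),\mu(C)\}<\mu(B)$. So the algorithm stops after fewer than $n^2$ increments. The final $\ell$ defines a member of the class by (1), and it is at least the height of that member. Hence $\ell=\mu$. □

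## Appendix B: Lemmas and proofs for Section 4

### Refinements

We say that $F$ *refines* $G$ if they are Markov equivalent and every directed edge of $G$ is in $F$. For equivalent $G$ and $H$, let $G\circ H$ keep the directed edges of $G$ and give every other edge the form it has in $H$. Its non-directed edges are those shared by $G$ and $H$. The next two lemmas are quantitative forms of the results on maximally oriented CGs in [11, 12].

**Lemma 6.** *If $G$ and $H$ are equivalent AMP or MVR CGs, then $G\circ H$ is a CG that refines $G$.*

*Proof.* It is the CG defined by $ht_G+ht_H/n$. Consider a triple $(A,B,C)$. If $B\to A$ or $B\to C$ is in $G$, this edge is kept, so the triple is a collider or triplex in neither $G$ nor $G\circ H$. If the triple is a collider or triplex of $G$, then $A,C\in bd_G(B)\cap bd_H(B)$. Both nodes then stay in the boundary of $B$, and parents stay parents, so it remains a collider or triplex. The only other case is $A-B-C$ in an AMP CG $G$. Then $G\circ H$ copies both edges from $H$, where they do not form a triplex. □

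**Lemma 7.** *If $F$ refines an AMP or MVR CG $G$, then $d(G,F)=c(F)-c(G)$.*

*Proof.* It suffices to find, when $F\ne G$, a feasible split of $G$ whose new directed edges are in $F$. Some component $C$ of $G$ is a union of at least two components of $F$.

*AMP case.* Let $L$ be a lowest of these in $F$, and let $U=C\setminus L$ and $N=U\cap ad(L)$. All edges between $U$ and $L$ point towards $L$ in $F$. Since $G[C]$ has no triplex, neither has $F[C]$. Thus a node of $N$ that is adjacent to one end of an edge in $L$ is adjacent to the other end, and therefore to all of $L$. Any two nodes of $N$ then have a common child in $F$, so $N$ is complete. Paths through $L$ can be shortcut in $N$, so $U$ is connected.

Finally, let $P\to A$ be in $G$ with $A\in N$, and let $B\in L$. If $P$ and $B$ were non-adjacent, $(P,A,B)$ would be a triplex of $G$ but not of $F$. So they are adjacent, and the edge is $P\to B$ because $A$ and $B$ share a component of $G$.

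*MVR case.* Let $U$ be a highest component of $F$ in $C$, and let $L=C\setminus U$. Suppose that $B\in U$ and $A\in L$ are adjacent, so that $B\to A$ is in $F$. Every $W\in bd_G(B)\setminus\{A\}$ is adjacent to $A$, since otherwise $(W,B,A)$ is a collider of $G$ but not of $F$. Repeating this along $U$ shows that $A$ is adjacent to all other nodes of $U\cup bd_G(U)$. This gives the conditions of Definition 2. It also shows that $sp_G(U)$ is complete, so $L$ is connected. □

### LWF and AMP CGs

We use two properties of the largest deflagged graph $J$ of an AMP class, proven by Roverato and Studený [10].

(a) Every flag of $J$ is a flag of every member of the class.

(b) Every member with the same flags as $J$ contains all directed edges of $J$.

*Proof of Theorem 2.* Every LWF CG reaches its largest CG by feasible mergings alone [14], and there can be at most $n-1$ of them.

Let $G$ be an AMP CG with largest deflagged graph $J$, and let $F=G\circ J$. If $A\to B-C$ is a flag of $F$, then $B-C$ is in $J$, and the triplex forces $A\to B$ in $J$. With (a), this shows that $F$ and $J$ have the same flags. So $F$ refines $J$ by (b), and Lemmas 6 and 7 give

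$$d(G,J)\le2c(F)-c(G)-c(J).\tag{2}$$

Call the components of $F$ *pieces*. Call a directed edge of $F$ a *$G$-edge* if it is undirected in $G$, and a *$J$-edge* if it is undirected in $J$. A $G$-edge is directed in $J$, and a $J$-edge is directed in $G$, in both cases as in $F$.

*Each component $C$ of $G$ contains at most one piece that no $G$-edge enters.* Otherwise take a shortest path in $C$ from one such piece to another. It is chordless, and in $F$ its first edge points forwards and its last edge backwards. The last forward edge and its successor then form a triplex of $F[C]$, although $G[C]$ has none. The same statement holds for $J$ and $J$-edges.

*No piece is entered by both a $G$-edge and a $J$-edge.* Suppose that a $G$-edge $P\to Y'$ and a $J$-edge $Z\to Y$ enter one piece. There is no triplex inside a component of $G$, so $P$ is adjacent to the whole piece, and we may take $Y'=Y$. Then $J$ contains $P\to Y-Z$ while $G$ contains $P-Y\leftarrow Z$. By (a), $P$ and $Z$ are adjacent. As there are no semi-directed cycles, $J$ contains $P\to Z$ and $G$ contains $Z\to P$. This is impossible because $F$ refines both.

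Thus every piece lacks entering edges of at least one kind, and a highest piece lacks both kinds. Hence $c(F)+1\le c(G)+c(J)$, and (2) gives $d(G,J)\le c(F)-1\le n-1$.

For the lower bounds, a CG with complete skeleton is an ordered partition of $V$. Call the union of its first few components a *segment* if it is neither $\emptyset$ nor $V$. Each operation adds or removes one segment. Two complete DAGs with opposite orders are equivalent, have $n-1$ segments each, and share none. Their distance is therefore at least $2n-2$, and the radius of their class is at least $n-1$. □

### Collider-free MVR CGs

An MVR CG is collider-free iff the closure of every node is complete. Its skeleton is then chordal, since a lowest node on a chordless cycle of length at least four would give a collider.

Call a set $R$ *terminal* if every edge between $R$ and its complement is directed into $R$. A descending path cannot leave a terminal set. We also use two elementary facts.

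(c) If $X\leftrightarrow Y$ and both closures are complete, then $cl(X)=cl(Y)$. Indeed, every node of $cl(X)\setminus\{Y\}$ is adjacent to $Y$ and at least as high as $Y$, and symmetrically.

(d) A connected graph that is not complete has a *minimal cut*, that is, an inclusion-minimal set $S$ whose removal disconnects it. By minimality, $ad(D)=S$ for every maximal connected part $D$ that remains.

**Lemma 8.** *Fix a level function of a collider-free MVR CG. For a non-empty connected set $D$, let $top(D)$ be the set of its highest nodes.*

1. *The set $top(D)$ is complete, and every node of $D$ is reached from it by a descending path in $D$.*
2. *A node of $ad(D)$ that is higher than all of $D$ is adjacent to all of $top(D)$.*
3. *Let $D_1,D_2$ be disjoint, non-adjacent, non-empty connected sets with $ad(D_1)=ad(D_2)=S$. Then $S$ is complete, and one of $D_1,D_2$ lies strictly below every node of $S$.*

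*Proof.* On a chordless path, every inner node is strictly higher than the lower end. Otherwise some inner node is lowest on the path and gives a collider. So a chordless path in $D$ between two nodes of $top(D)$ has no inner node. The same holds for a chordless path through $D$ from a node as in part 2 to a node of $top(D)$. Applying the observation to initial subpaths shows that a chordless path in $D$ that starts in $top(D)$ never rises. This proves parts 1 and 2.

For part 3, take $X_i\in top(D_i)$, with $X_1$ no higher than $X_2$. For $Z\in S$, a shortest path from $X_1$ to $X_2$ in $D_1\cup\{Z\}\cup D_2$ has $Z$ as an inner node. So $Z$ is higher than all of $D_1$. By part 2 we get $S\subseteq pa(X_1)$, so $S$ is complete. □

The next lemma sharpens Dirac's theorem that a non-complete chordal graph has two non-adjacent simplicial nodes [5].

**Lemma 9.** *Let $K$ be a connected, non-complete skeleton of a collider-free MVR CG. There are disjoint, non-adjacent, non-empty sets $D_1,D_2$ such that each $D_i\cup ad(D_i)$ is complete and, in every collider-free MVR CG on $K$, at least one of $D_1,D_2$ is terminal.*

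*Proof.* Call two disjoint, non-adjacent, non-empty connected sets $D_1,D_2$ *opposed* if each $ad(D_i)$ is complete and at least one of the two sets is terminal in every collider-free MVR CG on $K$. Opposed sets exist by (d) and Lemma 8(3). Choose them with $|D_1|+|D_2|$ minimal.

Suppose that some $Z\in ad(D_1)$ is not adjacent to all of $D_1$. Let $D'$ be a maximal connected part of $D_1\setminus ad(Z)$, so that $D'\subsetneq D_1$. Every node of $ad(D')$ lies in $D_1\cap ad(Z)$ or in $ad(D_1)\setminus\{Z\}$, and is thus adjacent to $Z$. Two non-adjacent nodes of $ad(D')$ would form a chordless cycle with $Z$ and a shortest path through $D'$. So $ad(D')$ is complete.

Moreover, $D'$ is terminal whenever $D_1$ is. Indeed, if $Y\in D_1\cap ad(Z)$ is adjacent to $X\in D'$, then $Z\to Y$ forces $Y\to X$. Hence $D',D_2$ are opposed, contrary to minimality.

So every node of $D_1$ is adjacent to all of $ad(D_1)$. If $D_1$ were not complete, a minimal cut $S$ of $K[D_1]$ would leave two parts that both have the adjacent set $S\cup ad(D_1)$ in $K$. These are opposed by Lemma 8(3), again contrary to minimality. The same argument applies to $D_2$. □

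**Lemma 10.** *Let $K$ be a connected skeleton of a collider-free MVR CG. There is a collider-free MVR CG $J$ on $K$ such that $d(G,J)\le c(G)-1$ for every collider-free MVR CG $G$ on $K$.*

*Proof.* Call $G$ *full* if the closure of every node is a maximal complete set. We first reduce to this case.

Suppose that $cl_G(X)$ is not maximal. Let $Y$ be a highest node outside $cl_G(X)$ that is adjacent to all of it. Then $Y$ is lower than $X$. Let $U$ and $L$ be the components of $X$ and $Y$. By (c), the closure is constant on each of them. The complete set $cl_G(Y)$ contains $cl_G(X)$, and by the choice of $Y$ its remaining nodes have the level of $Y$. So $cl_G(Y)=cl_G(X)\cup L$.

Raising $L$ to the level of $U$ therefore changes only the edges between $U$ and $L$. The split that undoes this is feasible because $cl_G(Y)$ is complete. We have found a feasible merging, which costs one operation and lowers $c(G)$ by one. It thus suffices to prove the bound for full $G$.

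We use induction on the number of nodes. If $K$ is complete, the only full graph has a single component, and we take it as $J$.

Otherwise take $D_1,D_2$ from Lemma 9. Deleting them leaves a non-empty skeleton $K'$, which is connected because each $ad(D_i)$ is complete. Let $J'$ be the graph given by induction for $K'$. Obtain $J$ by adding $D_1$ and $D_2$ to $J'$ as terminal components. This creates no collider.

Let $G$ be full. Every node of $D_i$ has the closure $D_i\cup ad(D_i)$, since this is the only maximal complete set containing it. So $D_i$ lies within one component. One of the two sets, say $D_1$, is terminal and is therefore itself a component. If $D_2$ is a proper subset of its component, we split it off as the lower part. This split is feasible because the common closure is complete.

After $t\le1$ operations both sets are terminal components, and the graph induced on $K'$ has $c(G)+t-2$ components. Operations on that graph remain feasible in the presence of the two terminal components. Hence

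$$d(G,J)\le t+(c(G)+t-2)-1\le c(G)-1.\qquad\square$$

The following lemma is the source of the logarithmic term.

**Lemma 11.** *Let $G$ and $H$ be collider-free MVR CGs on a connected skeleton $K$, with level functions $g$ and $h$ that take at most $a$ and $b$ values. Suppose that no non-empty proper set of nodes is terminal in both. Then the nodes of $K$ can be covered by at most $2^{a+b-2}$ complete sets.*

*Proof.* We use induction on $a+b$. The claim is trivial if $K$ is complete, which by Lemma 8(1) includes the cases $a=1$ and $b=1$.

Otherwise let $S$ be a minimal cut. By Lemma 8(3), all but at most one of the remaining parts lie strictly below $S$ under $g$, and the same holds under $h$. No part does so under both, as it would be terminal in both graphs. Hence there are exactly two parts: $D_1$, which is below $S$ under $h$, and $D_2$, which is below $S$ under $g$.

On the connected set $K_1=D_1\cup S$, consider $g$ and $h_1=\min\{h,M\}$, where $M$ is the maximum of $h$ on $D_1$. The function $h_1$ takes at most $b-1$ values. Its highest nodes are $S\cup top(D_1)$, with $top$ taken under $h$, and they form a complete set by Lemma 8. All other nodes have the same boundary as under $h$. So $h_1$ defines a collider-free graph on $K_1$.

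Suppose that a non-empty set $R\subsetneq K_1$ is terminal in $K_1$ under both $g$ and $h_1$. It contains no highest node of $h_1$, since Lemma 8(1) would then give $R=K_1$. So $R\subseteq D_1\setminus top(D_1)$. All edges at $R$ therefore lie within $K_1$ and have the same form under $h$ and $h_1$. Thus $R$ is terminal in $G$ and $H$, a contradiction.

By induction, $K_1$ is covered by at most $2^{a+b-3}$ complete sets. By symmetry, so is $D_2\cup S$. □

### General MVR CGs

Let $\mathcal F$ be a non-empty set of equivalent MVR CGs with the same bidirected edges. Call an edge *free* if two members of $\mathcal F$ direct it differently. The *blocks* of $\mathcal F$ are the maximal sets joined by paths of free or bidirected edges. They play the role of the chordal parts of essential graphs [1, 13].

**Lemma 12.** *A block that contains a free edge induces a collider-free graph. Moreover, if the members of $\mathcal F$ have $m$ components and there are $r$ blocks, then some equivalent MVR CG $J$ satisfies $d(F,J)\le m-r$ for all $F\in\mathcal F$.*

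*Proof.* Suppose that $XY$ is free and that $W\in bd_F(X)$ for all $F\in\mathcal F$. Then $W\ne Y$, and

$$W\text{ is adjacent to }Y,\tag{3}$$

since otherwise $(W,X,Y)$ would be a collider in some members but not in others. In particular, if $W\leftrightarrow X$ then $WY$ is a free edge, because $W$ and $X$ always have the same level. So a block $K$ that contains a free edge is connected by free edges alone.

Suppose that a collider $(A,B,C)$ lies in $K$. Let $R$ be the set of nodes $X$ for which $(A,X,C)$ is a collider. If $X\in R$ and $XY$ is free, then $Y$ is adjacent to $A$ and $C$ by (3). In a member with $X\to Y$ it is lower than both, so $Y\in R$. Hence $K\subseteq R$, which contradicts $A\notin R$. This proves the first claim.

All members agree on the edges between different blocks, and these edges are directed. Let $Z\to X$ with $Z\notin K$ and $X\in K$, and let $XY$ be free. By (3), $Z$ is adjacent to $Y$, and a member with $X\to Y$ shows that the edge is $Z\to Y$. So every parent of $K$ is a parent of all its nodes.

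It follows that any sequence of feasible operations on $F[K]$ is also feasible in the whole graph. The additional parents are shared by all of $K$, so they satisfy Definition 2. No semi-directed cycle arises either. A new one would have to leave $K$ at some node $X$ and next re-enter it from some $Z\in pa_F(K)$. The edge $Z\to X$ would then close a semi-directed cycle that was already present.

We now apply Lemma 10 in turn to each block that contains a free edge. A block with $m_K$ components costs at most $m_K-1$ operations, and the outcome does not depend on $F$. Every other block is a single component and needs no operation. The total is at most $m-r$. □

*Proof of Theorem 3.* For the radius, let $\mathcal F$ consist of the members whose bidirected edges are exactly those shared by the whole class. Combining all members with $\circ$ gives some $G_0\in\mathcal F$. For any member $G$, the graph $G\circ G_0$ lies in $\mathcal F$, and it is within distance $n-1$ of $G$ by Lemmas 6 and 7. It is also within distance $n-1$ of the graph $J$ from Lemma 12. So the radius is at most $2n-2$.

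For the diameter, let $G$ and $H$ be equivalent, with $a=c(G)$ and $b=c(H)$. Take $\mathcal F=\{G\circ H,\,H\circ G\}$, with $m$ components and $r$ blocks. Lemmas 7 and 12 give

$$d(G,H)\le(m-a)+2(m-r)+(m-b)=4m-(a+b+2r).\tag{4}$$

Let $K$ be a block with a free edge. By Lemma 12 and Markov equivalence, $G[K]$ and $H[K]$ are collider-free. An edge that is directed in the same way in $G$ and $H$ is neither free nor bidirected. Hence no non-empty proper subset of $K$ is terminal in both $G[K]$ and $H[K]$.

Lemma 11, applied with $ht_G$ and $ht_H$, covers $K$ by at most $2^{a+b-2}$ complete sets. Adjacent nodes with the same pair of heights share a component of $G\circ H$, so a complete set meets at most $ab$ such components. Every block therefore contains at most $ab\,2^{a+b-2}\le4^{a+b-2}$ components. Consequently

$$m\le r\,4^{a+b-2}\le4^{a+b+2r-4}.$$

With (4) this gives $d(G,H)\le4m-\frac12\log_2m-4$. The right-hand side is increasing for $m\ge1$, and $m\le n$. □

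## Appendix C: Proofs for Section 5

*Proof of Theorem 5.* We proceed in four steps.

*Step 1: Equivalence.* For a string $s\in T$, let $P(s)$ be the set of its prefixes, including $s$. For an inner string $s$, let $\lambda_0(s)$ and $\lambda_1(s)$ be the leaves $s0\cdots0$ and $s1\cdots1$. For $X\in T$, put $Q_g(X)=cl_G(X)\cap T$ and $Q_h(X)=cl_H(X)\cap T$.

A leaf $\lambda$ that extends an inner string $s$ is higher than $s$ under $g$ iff $|\lambda|_0\le|s|$, that is, iff $\lambda=\lambda_0(s)$. The situation under $h$ is symmetric. Hence

$$Q_g(s)=P(s)\cup\{\lambda_0(s)\},\qquad Q_h(s)=P(s)\cup\{\lambda_1(s)\}.\tag{5}$$

For a leaf $\lambda$, both $Q_g(\lambda)$ and $Q_h(\lambda)$ are subsets of $P(\lambda)$. So all these sets are complete, and each contains exactly one leaf.

For $X\in T$ we have $cl_G(X)=Q_g(X)\cup\{x_{g(X)}\}$. This set is complete by the definition of $x_{g(X)}$. The boundary of $z$ is empty, and the boundary of a hub contains all nodes adjacent to it. So the colliders of $G$ are exactly the triples with a hub in the middle. The same holds for $H$, and the two graphs are equivalent.

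Two properties of every member $F$ of their class follow. First, $cl_F(X)$ is complete for all $X\in T$. Second, no hub has a child. To see this, note that every hub $w$ is adjacent to the leaf $0\cdots0$ or the leaf $1\cdots1$. So every edge at $w$ belongs to a collider $(X,w,z)$ with $X\in T$.

*Step 2: States.* Let $F$ be a member and let $Q\subseteq T$ be non-empty and complete. Take a node $X$ of $Q$ that is lowest in $F$, or equivalently one with $Q\subseteq cl_F(X)$. Put

$$E_F(Q)=cl_F(X)\setminus Q .$$

By (c), this does not depend on the choice of $X$. The set $E_F(Q)$ is complete, so it consists of strings and at most one hub. Let $\Gamma(Q)$ be the part of the skeleton induced by the strings outside $Q$ that are adjacent to all of $Q$. We define the *state* of $Q$ in $F$ as follows.

- If $E_F(Q)$ is empty, the state is *neutral*.
- If $E_F(Q)$ consists of a single hub, the state is that hub.
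- Otherwise, the state is the maximal connected part of $\Gamma(Q)$ that contains the non-empty complete set $E_F(Q)\cap T$.

*Step 3: An operation changes the state of at most one set, and only from or to neutral.* Splits are inverses of mergings, so it suffices to consider a feasible merging of $U$ and $L$ that turns $F$ into $F'$. By Definition 2, every node of $U$ has a child in $F$. So $U$ contains no hub. The merging enlarges the closures of the nodes of $U$ and leaves all other closures unchanged.

Let $X$ be a lowest node of $Q$ in $F$. Since closures only grow, $X$ is also lowest in $F'$, and $E_F(Q)\subseteq E_{F'}(Q)$. If $X\notin U$, the two sets are equal.

Suppose that $X\in U$. Then $cl_F(X)$ contains no hub, because a hub is never a parent and all spouses of $X$ are in $U$. If $E_F(Q)$ is non-empty, it therefore contains a string. This string also lies in $E_{F'}(Q)$, so the state is unchanged. The state can thus change only if it is neutral in $F$, which means that $Q=cl_F(X)$. Since $U$ is connected, contains a string and contains no hub, we have $U\subseteq T$. By (c), all its nodes have the same closure, so there is at most one such $Q$.

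*Step 4: Counting.* Let $\mathcal Q$ consist of the sets $Q_g(X)$ and $Q_h(X)$ for $X\in T$, together with the sets $P(s)$ for inner strings $s$. None of them is neutral in $G$ or in $H$, because in both graphs every string has a hub as a spouse. Moreover, each has different states in the two graphs.

- The state of $Q_g(X)$ in $G$ is the hub $x_{g(X)}$. In $H$ no $x$-hub lies in the closure of a string, so its state there is different. The case of $Q_h(X)$ is symmetric.
- The lowest node of $P(s)$ is $s$ in both graphs. By (5), its state contains $\lambda_0(s)$ in $G$ and $\lambda_1(s)$ in $H$. The nodes of $\Gamma(P(s))$ are the proper extensions of $s$, and no string that begins with $s0$ is adjacent to one that begins with $s1$. So the two states differ.

By Step 3, the state of every set in $\mathcal Q$ changes at least twice on the way from $G$ to $H$, and no operation serves two sets. Hence $d(G,H)\ge2|\mathcal Q|$.

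The $2k-1$ sets $Q_g(X)$ are distinct, since $X$ is the only lowest node of $Q_g(X)$ under $g$. The same holds for the sets $Q_h(Y)$. Suppose that $Q_g(X)=Q_h(Y)$, and let $\lambda$ be the leaf in this set. By (5), $X=\lambda$ if $\lambda$ ends in $1$, and $Y=\lambda$ if $\lambda$ ends in $0$. So $\lambda$ determines the set, and the two families share at most $k$ sets. The $k-1$ sets $P(s)$ contain no leaf and belong to neither family. Thus

$$|\mathcal Q|\ge2(2k-1)-k+(k-1)=4k-3,$$

and $d(G,H)\ge8k-6$. □

*Proof of Theorem 4.* Let $\delta=\lfloor\log_2n\rfloor$ and $k=\lfloor(n-4\delta-2)/2\rfloor$, so that $2k\ge n-4\delta-3$. If $k\le1$, then $4n-16\delta-20\le0$ and there is nothing to prove. Otherwise $2\le k\le n/2\le2^\delta$, so the construction of Section 5 applies. It has $n$ or $n-1$ nodes. In the latter case we add an isolated node, which changes no distance. Theorem 5 gives

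$$d(G,H)\ge8k-6\ge4n-16\log_2n-18 .$$

By the triangle inequality, the radius is at least half the diameter. □
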